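# Trading States for Acceptance Sets in Deterministic Emerson-Lei Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emerson-Lei acceptance lets a deterministic automaton save states by using more acceptance sets. We determine the exchange rate for fairness formulas of LTL. Consider the $\mathbf X$-free fairness formulas in negation normal form with $k$ arbitrarily nested occurrences of $\mathbf F$ and $\mathbf G$. For large $k$ and a budget of $p$ acceptance sets, where $2k+1\le p\le 2^{k/2}$, we show that $(k/\log p)^{\Theta(k)}$ states are sufficient and, in the worst case, necessary. The lower bound allows every Boolean condition over the $p$ sets. At one end of the range we obtain deterministic parity automata with $2^{O(k\log k)}$ states. We also show that, for $k^4\le p\le 2^k$, translating a condition with $k$ sets into $p$ generalised Rabin pairs multiplies the state space by $(\Theta(k/\log p))^k$ in the worst case. The constructions use a coarse version of the latest appearance record. The lower bounds come from covering the maximal chains of the Boolean lattice by small set families.

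## 1 Introduction

A deterministic $\omega$-automaton can hold information in its states or in its acceptance condition, and algorithms for synthesis and probabilistic verification pay for both. Müller and Sickert [20] proposed to use arbitrary Boolean acceptance conditions to keep the state space small. This works particularly well for fairness formulas. They first remove all nesting of $\mathbf F$ and $\mathbf G$ and then copy the resulting Boolean structure into the acceptance condition. Without $\mathbf X$, one state is enough.

The first step, however, can be exponential. For
$$\theta_k=\mathbf{GF}\bigwedge_{i=1}^k(a_i\vee \mathbf G b_i)$$
it produces one disjunct for every subset of $\{1,\dots,k\}$. In this work we ask how many states are needed when fewer acceptance sets are available. One might hope that polynomially many sets and $2^{O(k)}$ states suffice. They do not: with $p$ sets, the number of states behaves like $(k/\log p)^k$, up to a constant factor in the base.

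**Related Work.** Two translations of a Boolean condition over $k$ sets are classical. Disjunctive normal form keeps the states and gives up to $2^k$ generalised Rabin pairs [17]. The latest appearance record [14] gives a parity condition and multiplies the state space by $k!$. Factorial growth is unavoidable for Rabin and parity automata [19], and minimal parity automata for Muller conditions are known exactly [5]. These lower bounds do not apply to generalised Rabin or Emerson-Lei automata, for which one state suffices. Exponential gaps between acceptance types are studied in [21, 2]. Another line of work reduces the number of acceptance sets on a fixed transition structure [22, 6]. We know of no earlier tight trade-off in which both resources vary.

Nested fairness formulas can be flattened at exponential cost [18, 20]. For deterministic parity automata, the best bound we know of for these formulas is the doubly exponential bound for all of LTL [7, 8].

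We borrow several tools from outside automata theory. Ordered partitions and their set families occur in space-time trade-offs for permutation problems [16] and in the question of how many maximal chains a set family can contain [15]. Our estimate for this number uses the entropy argument of Andoni, Dallant, Kozma and Yu [1]. The update rule of our record is a stack algorithm in the sense of paging theory [13], with the dynamics of a discrete Hammersley process [11]. Our naming scheme adapts to vector spaces the invariant that Feldman, Friedman and Pippenger use for nonblocking networks [10]. Counting value changes in a tree of nested tests is reminiscent of Gottlob's analysis of NP trees [12].

**Contribution.** We prove the following results for deterministic automata.

- For $\mathbf X$-free fairness formulas with $k$ occurrences of $\mathbf F$ and $\mathbf G$, the worst-case number of states with $p$ acceptance sets is $(k/\log p)^{\Theta(k)}$, for large $k$ and $2k+1\le p\le2^{k/2}$ (Theorem 7). The upper bound extends to formulas with $\mathbf X$ at the cost of one history buffer.
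- The same $\mathbf X$-free formulas have parity automata with $2^{O(k\log k)}$ states and $2k+1$ priorities (Theorem 3).
- For $k^4\le p\le 2^k$ we obtain the sharper bound $(\Theta(k/\log p))^k$ for $\theta_k$ with $p$ acceptance sets. The same bound holds for translating $k$ Streett pairs, or a worst-case condition with $k$ sets, into $p$ generalised Rabin pairs (Corollary 1).

We also revisit the succinctness example $\varphi_{\mathrm S,n}$ of [20]. Lemma 3 there asserts that every generalised Rabin automaton for it has exponentially many pairs. This requires a restriction on the states, since the latest appearance record gives $O(n)$ pairs. Corollary 1 supplies the dependence on the number of states.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ is the binary logarithm.

### 2.1 Deterministic Emerson-Lei Automata

All transition systems are finite, deterministic and complete, and are restricted to their reachable states. A *TELA* is a transition system with a positive Boolean formula over atoms $\mathit{Inf}(P)$ and $\mathit{Fin}(P)$, where $P$ is a set of transitions [9, 20]. The atoms say that the run visits $P$ infinitely often and finitely often, respectively. The distinct sets $P$ are the *acceptance sets*. The *acceptance size* is the number of occurrences of atoms, so it bounds the number of acceptance sets.

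A *generalised Rabin pair* is a conjunction $\mathit{Fin}(P)\wedge\bigwedge_j\mathit{Inf}(I_j)$. Every conjunction of atoms takes this form once its $\mathit{Fin}$ sets are united. A *generalised Rabin automaton* is a TELA whose condition is a disjunction of such pairs.

A *priority function* maps transitions to natural numbers. It accepts a run if the largest priority seen infinitely often is even. Priorities in $\{0,\dots,j\}$ give acceptance size at most $j+1$.

A *cycle* is the set of transitions of a nonempty closed path. It is *accepting* if the runs that take exactly these transitions infinitely often are accepting. We use the following known fact.

**Lemma 1** ([4]; see [5] for transition-based automata). *Suppose that, for a given priority function, acceptance changes at most $j$ times along every increasing chain of cycles. Then a priority function with values in $\{0,\dots,j+1\}$ and the same accepting cycles exists and can be computed in polynomial time.*

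### 2.2 The Fairness Fragment

A *fairness formula* is $\mathbf{FG}\psi$ or $\mathbf{GF}\psi$, where $\psi$ is built from constants and literals over $Ap$ using $\wedge,\vee,\mathbf X,\mathbf F,\mathbf G$, with the usual semantics. We count operator occurrences in the syntax tree, without sharing subformulas. Thus $\theta_k$ has $k+2$ occurrences of $\mathbf F$ and $\mathbf G$. A positive Boolean combination of fairness formulas becomes an equivalent fairness formula when prefixed with $\mathbf{GF}$.

**Definition 1 (Limit Tree).** A *limit tree* over $\Sigma$ is a rooted tree in which every node $u$ has a type, $\mathbf F$ or $\mathbf G$, and a Boolean test $\beta_u(\nu,y)$. Here $\nu\in\Sigma$, the vector $y$ has one bit per child of $u$, and $\beta_u$ is monotone in $y$.

Node values on a word $w$ are defined bottom-up. Let $y$ list the values of the children of $u$. An $\mathbf F$-node is true if $\beta_u(w[i],y)$ holds for infinitely many $i$, and a $\mathbf G$-node is true if it holds for almost all $i$. The tree accepts $w$ if its root is true.

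The history buffer of [20] reduces formulas to limit trees.

**Lemma 2.** *Let $\varphi$ be a fairness formula with $k$ occurrences of $\mathbf F$ and $\mathbf G$ and with $\mathbf X$-depth $d$. There is a limit tree with $k$ nodes such that every $s$-state TELA for the tree yields a TELA for $\varphi$ with at most $2^{d|Ap|}s$ states and an acceptance condition of the same form.*

*Proof.* On any word, the truth value of $\mathbf F\psi$ or $\mathbf G\psi$ at position $i$ is eventually constant. It is eventually true exactly when $\psi$ holds infinitely often or almost always, respectively.

Take the occurrences of $\mathbf F$ and $\mathbf G$ as nodes, and let $\Sigma=(2^{Ap})^{d+1}$. The test of a node evaluates its argument on a window of $d+1$ letters, with the maximal $\mathbf F$- and $\mathbf G$-subformulas replaced by the bits of $y$. By induction, node values on the sequence of windows are the eventual truth values. For $\varphi$ itself, truth does not depend on the position. A buffer of the last $d$ letters supplies the windows. Its initial content is irrelevant, because limit trees ignore finite prefixes. ∎

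## 3 Construction

We first build a record that identifies the colours seen infinitely often without storing a full permutation. This is enough for $\theta_k$. We then treat arbitrary nesting with parity automata, and finally combine the two constructions.

### 3.1 Records

For a sequence of subsets of $[k]$, whose elements we call *colours*, the *limit set* consists of the colours that occur infinitely often.

**Definition 2 (Record).** A *record* for $k$ colours is a transition system over $2^{[k]}$ with a finite set of *names* and a partial map $\mathrm{val}$ from pairs of a state and a name to subsets of $[k]$. On an input with limit set $S$ and state sequence $r_0r_1\cdots$, a name $c$ is *correct* if $\mathrm{val}(r_i,c)=S$ for almost all $i$. We require that every input has a correct name.

The latest appearance record (LAR) stores a list of all colours. It moves the colours just read to the front, preserving their relative order. The name $h\in\{0,\dots,k\}$ denotes the first $h$ entries, and the name $|S|$ is correct. This record has at most $k!$ states and $k+1$ names.

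**Lemma 3.** *For every name $c$ of a record there is a generalised Rabin pair $\rho_c$ with $k+1$ atoms that holds exactly when $c$ is correct.*

*Proof.* Let $K_c$ contain the transition $(r,A,r')$ unless $\mathrm{val}(r,c)$ and $\mathrm{val}(r',c)$ are defined, are equal, and include $A$. Then $\mathit{Fin}(K_c)$ says that the value of $c$ stabilises at a superset of $S$. Let $I_{c,i}$ contain the transitions with $i\in A$ or $i\notin\mathrm{val}(r,c)$. The pair $\rho_c=\mathit{Fin}(K_c)\wedge\bigwedge_i\mathit{Inf}(I_{c,i})$ says in addition that the stable value is a subset of $S$. ∎

Whenever a set of transitions is defined using $\mathrm{val}(r,c)$, the transitions on which this value is undefined may be treated arbitrarily, since they belong to $K_c$.

### 3.2 A Coarse Appearance Record

Fix a block size $m\in[k]$ and let $\ell=\lceil k/m\rceil$.

**Layouts.** A *layout* is a chain $\emptyset=V_0\subset V_1\subset\dots\subset V_\ell=[k]$ with $|V_j|=jm$ for $j<\ell$. Its *blocks* are $B_j=V_j\setminus V_{j-1}$.

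Arrange the colours on a circle. For $V\ne\emptyset$ and a colour $x$, let $x'$ be the first element of $V$ in the cyclic sequence $x,x-1,x-2,\dots$, and put
$$V\cdot x=(V\setminus\{x'\})\cup\{x\}.$$
If $V\subseteq V'$, the element removed from $V'$ either lies outside $V$ or is also the element removed from $V$. Hence $V\cdot x\subseteq V'\cdot x$, and applying the operation to $V_1,\dots,V_\ell$ yields a layout.

**Lemma 4.** *Apply to $V\neq\emptyset$ an infinite sequence of colours with limit set $S$. If $|V|\ge|S|$, the resulting sets are eventually constant and include $S$. If $|V|<|S|$, they are eventually subsets of $S$.*

*Proof.* Place a token on each element of $V$. Reading an unoccupied colour moves one token forward to it, without passing another token.

If there are finitely many moves, the final set includes $S$, and so $|V|\ge|S|$. If there are infinitely many moves, every token moves infinitely often, because a token that stopped forever would eventually block all others. So eventually all tokens lie in $S$. Since unoccupied elements of $S$ continue to be read, $|V|<|S|$. ∎

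For example, with $k=6$ and $m=2$, the input $(5\,3\,1)^\omega$ changes the blocks as follows:
$$12\,|\,34\,|\,56\ \xrightarrow{5}\ 15\,|\,23\,|\,46\ \xrightarrow{3}\ 35\,|\,12\,|\,46\ \xrightarrow{1}\ 13\,|\,25\,|\,46\ \xrightarrow{5}\ 15\,|\,23\,|\,46\ \cdots$$
The limit set is $V_2\setminus\{2\}$. Colour $2$ stays in the second block, while its companion keeps changing.

**Tags.** We need names for the subsets of a block that remain stable when the rest of the block changes. Using the subsets themselves as names costs at least $\binom km$ names. Storing a position for each colour within its block brings back all $k!$ states. Instead, we name a subset by a sum of vectors, and let each colour choose between three vectors.

Let $\Delta=4m+4+\lceil\log k\rceil$. A *tagging* of $B\subseteq[k]$ is a map $\tau\colon B\to\{1,2,3\}$.

**Lemma 5.** *There are vectors $v_{x,i}\in\mathbb F_2^\Delta$, for $x\in[k]$ and $i\in\{1,2,3\}$, and a class of* good *taggings of sets of size at most $m$, such that:*

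1. *The empty tagging is good, and restrictions of good taggings are good.*
2. *If $\tau$ is a good tagging of $B$, the vectors $v_{x,\tau(x)}$ with $x\in B$ are linearly independent.*
3. *If $|B|<m$ and $x\notin B$, every good tagging of $B$ extends to a good tagging of $B\cup\{x\}$.*

*Proof.* Write $W(X)=\{v_{x,i}\mid x\in X,\ i\le3\}$. We first choose the vectors such that
$$\operatorname{rank}W(X)\ge2|X|\qquad\text{whenever }|X|\le2m.\tag{1}$$
Draw them independently and uniformly. If (1) fails for a set of size $j$, then at least $j$ of its $3j$ vectors lie in the span of their predecessors, and each of these spans has dimension less than $4m$. The probability of a failure is therefore at most
$$\sum_{j=1}^{2m}k^j\,8^j\,2^{(4m-\Delta)j}\le\sum_{j=1}^{2m}2^{-j}<1.$$

For a tagging $\tau$ of $B$, let $W_\tau=\{v_{x,\tau(x)}\mid x\in B\}$ and
$$f_\tau(X)=\operatorname{rank}\bigl(W(X)\cup W_\tau\bigr)-|X\cup B|.$$
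Call $\tau$ good if $f_\tau(X)\ge0$ whenever $|X|\le2m$. The empty tagging is good by (1), and $X=\emptyset$ gives item 2.

Remove a colour $x$ from $B$. If $x\in X$, neither term of $f_\tau(X)$ changes. Otherwise the cardinality drops by one and the rank by at most one. This proves item 1.

For item 3, call $X$ *tight* if $|X|\le2m$ and $f_\tau(X)=0$. The empty set is tight. By (1), a tight set satisfies $2|X|\le|X|+|B|$, so $|X|<m$. The function $f_\tau$ is submodular. For tight $X,X'$ this gives $f_\tau(X\cup X')+f_\tau(X\cap X')\le0$. Both terms are nonnegative, so $X\cup X'$ is tight. Hence there is a greatest tight set $T$ among those that do not contain $x$.

Since $f_\tau(T\cup\{x\})\ge0$, some $v_{x,i}$ lies outside the span of $W(T)\cup W_\tau$. Give $x$ the tag $i$. This leaves $f_\tau(X)$ unchanged if $x\in X$ or $X\subseteq T$, and these cases cover all tight sets. For every other set, $f_\tau(X)$ drops by at most one. So the extension is good. ∎

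**Theorem 1.** *For every $m\in[k]$ there is a record for $k$ colours with at most $(3\lceil k/m\rceil)^k$ states and at most $32k^2\,16^m$ names.*

*Proof.* A state is a layout with a good tagging of each block, and any state may be initial. A state is determined by the block number and the tag of each colour, which gives the bound on states.

An input set is processed one colour at a time, in increasing order. After each update of the layout, we restrict the tagging of each block to the colours that stayed in it. We then extend it to the new arrivals by Lemma 5, always taking the least suitable tag.

The names are the pairs $(j,v)\in[\ell]\times\mathbb F_2^\Delta$. There are at most $32k^216^m$ of them. If some $E\subseteq B_j$ satisfies $\sum_{x\in E}v_{x,\tau(x)}=v$, then $E$ is unique by linear independence, and the value of $(j,v)$ is $V_j\setminus E$. Otherwise the value is undefined.

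Let $S$ be the limit set and let $j\ge1$ be least with $|V_j|\ge|S|$. From some point on, $V_j$ is constant and $V_{j-1}\subseteq S\subseteq V_j$. For $S\ne\emptyset$ this follows from Lemma 4, and for $S=\emptyset$ the state is eventually constant. The colours of $E=V_j\setminus S$ then stay in $B_j$ and keep their tags. Their vector sum $v$ is constant, and $(j,v)$ is correct. ∎

**First Applications.** Let $\sigma_k=\bigwedge_{i=1}^k(\mathbf{FG}a_i\vee\mathbf{GF}b_i)$ be the Streett formula. The alternating formulas of [20] are
$$\varphi_{\mathrm S,n}=(\mathbf{FG}a_n\vee\mathbf{GF}b_n)\wedge\varphi_{\mathrm R,n-1},\qquad \varphi_{\mathrm R,n}=(\mathbf{FG}a_n\wedge\mathbf{GF}b_n)\vee\varphi_{\mathrm S,n-1},$$
where the last operand is omitted for $n=0$. The formula $\varphi_{\mathrm S,n}$ has $\lfloor n/2\rfloor+1$ Streett pairs, with indices $n,n-2,\dots$. The other indices carry Rabin pairs.

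**Theorem 2.** *Let $k\ge2$, $k^4\le p\le2^k$ and $R=(384k/\log p)^k$.*

1. *Every TELA with $s$ states and $k$ acceptance sets has an equivalent generalised Rabin automaton with at most $sR$ states and acceptance size at most $p$.*
2. *The formula $\theta_k$ has a generalised Rabin automaton with at most $R$ states and acceptance size at most $p$.*
3. *The formulas $\sigma_k$ and $\varphi_{\mathrm S,n}$, where $k=\lfloor n/2\rfloor+1$, have generalised Rabin automata with at most $R$ states and $p$ pairs.*

*Proof.* There is a record with at most $R$ states and $p/(k+2)$ names. If $\log p<64$, take the LAR. Otherwise use Theorem 1 with $m=\lfloor(\log p)/32\rfloor\ge(\log p)/64$, and note that
$$(k+2)\cdot32k^216^m\le64\,p^{3/4}p^{1/8}\le p.$$

For item 1, feed the record the acceptance sets visited by the TELA. Take all pairs $\rho_c$, and add to $K_c$ the transitions on which $\mathrm{val}(r,c)$ violates the original condition.

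For item 2, emit colour $i$ when $b_i$ is false. Then $\theta_k$ holds exactly when infinitely many letters satisfy $\bigwedge_{i\in S}a_i$. Take $\bigvee_c(\rho_c\wedge\mathit{Inf}(P_c))$, where $P_c$ contains the transitions whose letter satisfies $a_i$ for all $i\in\mathrm{val}(r,c)$.

For item 3, use one colour for each Streett index $i$, emitted when $b_i$ is true. If $c$ is correct, the $i$-th Streett pair is equivalent to $\mathit{Fin}(P_{c,i})$, where $P_{c,i}$ contains the transitions with $a_i$ false and $i\notin\mathrm{val}(r,c)$. After this replacement $\sigma_k$ is one conjunction of atoms, and $\varphi_{\mathrm S,n}$ expands to a disjunction of $k$ conjunctions. Conjoin each with $\rho_c$ and take the disjunction over all $c$. ∎

### 3.3 Parity Automata for Nested Formulas

We translate limit trees bottom-up. After every step, the following lemma keeps the number of priorities small.

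**Lemma 6.** *A priority function recognising the language of an $n$-node limit tree can be replaced, on the same transition system, by one with values in $\{0,\dots,2n\}$.*

*Proof.* Node values depend only on the set of letters seen infinitely often. We show by induction that, along an increasing chain of such sets, the root rises at most $n$ times, falls at most $n$ times, and changes at most $2n-1$ times in total.

By monotonicity, an $\mathbf F$-root can fall only when a child falls. So it falls at most $n-1$ times, and hence rises at most $n$ times. The case of a $\mathbf G$-root is dual. Increasing cycles have increasing letter sets, so Lemma 1 applies. ∎

To *extend* a transition system by a factor $\mu$ means to run alongside it a system with at most $\mu$ states that reads its transitions. Existing priority functions carry over.

**Lemma 7.** *Let a transition system carry priority functions $\pi_1,\dots,\pi_t$, where $t\ge0$ and $\pi_i$ has values in $\{0,\dots,d_i\}$. Put $D=\sum_i d_i$, and let $y(w)\in\{0,1\}^t$ indicate which of them accept $w$.*

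1. *After an extension by the factor $D!/\prod_i d_i!$, every Boolean function of $y(w)$ is recognised by a priority function.*
2. *For every test $\beta$, after a further extension by the factor $2^{D+1}$, a priority function recognises that $\beta(w[i],y(w))$ holds for infinitely many $i$. The same is true with "almost all $i$".*

*Proof.* Use the colours $(i,j)$ with $1\le j\le d_i$, and emit $(i,j)$ when $\pi_i\ge j$. Run the LAR, starting with $(i,1),\dots,(i,d_i)$ in this relative order for each $i$. These orders are preserved, so at most $D!/\prod_i d_i!$ lists occur.

The *hit* of a transition is the largest position, before the update, of an emitted colour. It is $0$ if no colour is emitted. If $S$ is the limit set, the largest hit seen infinitely often is $|S|$.

For the current list and $0\le h\le D$, let the $i$-th bit of $y_h$ say that an even number of colours $(i,\cdot)$ occur among the first $h$ entries. Eventually $y_{|S|}=y(w)$. For item 1, give a transition with hit $h$ the priority $2h$ if $y_h$ satisfies the function, and $2h+1$ otherwise.

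For item 2, keep one flag for each $h$. On a letter $\nu$, first raise every flag $h$ for which $\beta(\nu,y_h)$ holds. Then, if the hit is $h$, output $2h+2$ if flag $h$ is raised and $2h+1$ otherwise, and lower flag $h$. The run is accepted exactly when flag $|S|$ is raised infinitely often, as required. For "almost all", use $\neg\beta$ and subtract one from all priorities. ∎

Applying item 2 to all children of every node could cost $2^{\Theta(n^2)}$ on a deep tree. We therefore treat the largest child separately.

**Theorem 3.** *Every limit tree with $n$ nodes has a deterministic parity automaton with at most $n^{18n}$ states and priorities in $\{0,\dots,2n\}$. The same holds for every $\mathbf X$-free fairness formula with $n$ occurrences of $\mathbf F$ and $\mathbf G$.*

*Proof.* By Lemma 2 it suffices to treat trees. We use induction on $n$. For $n=1$, one state suffices.

Let the subtrees below the root be $T_0,\dots,T_t$, with sizes $n_0\ge n_1\ge\dots\ge n_t$, and put $r=n-n_0=1+\sum_{i\ge1}n_i$. For $z\in\{0,1\}$, let $T^z$ be the $r$-node tree obtained by replacing $T_0$ with the constant $z$. Start with the product of the automata for $T_0,\dots,T_t$.

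First apply Lemma 7 to $T_1,\dots,T_t$, with $d_i=2n_i$, using item 2 once for $T^0$ and once for $T^1$. Since $D!/\prod_i d_i!\le\prod_i(D/d_i)^{d_i}$, this costs a factor of at most
$$2^{4r}\prod_{i\ge1}(r/n_i)^{2n_i}.$$
By Lemma 6 we may take the priorities for $T^0$ and $T^1$ in $\{0,\dots,2r\}$.

The value of the whole tree is a Boolean function of the values of $T_0$, $T^0$ and $T^1$. Apply item 1 to these three priority functions. Here $D=2n_0+4r\le4n$, so the cost is at most $\binom{4n}{2r}^2\le(2en/r)^{4r}$. Finally apply Lemma 6 again.

Using $(4e)^4<2^{14}$ and $r=1+\sum_{i\ge1}n_i$, the product of the two factors is at most
$$2^{14r}\,n^4\prod_{i\ge1}(n/n_i)^{4n_i}\ \le\ n^{18}\prod_{i\ge1}(n/n_i)^{18n_i}.$$
The inequality holds because $n\ge2$ and $n\ge2n_i$ for $i\ge1$. Multiplying by $\prod_{i\ge0}n_i^{18n_i}$ gives at most $n^{18n}$. ∎

The construction is effective. Consider a game on $N$ vertices labelled by letters, whose objective is an $\mathbf X$-free fairness formula $\varphi$ with $k$ occurrences of $\mathbf F$ and $\mathbf G$. We build the automaton over the at most $N$ letters that occur and form the product. Muller games with $M$ vertices and $j$ colours are solvable in time $O(j^{5j}M^5)$ [3]. So the game is solved in time $k^{O(k)}\,\mathrm{poly}(N,|\varphi|)$.

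### 3.4 Combining the Constructions

We cut the formula into small pieces and build parity automata for them. One coarse record evaluates all the pieces, and the acceptance condition guesses the values at the cuts.

**Theorem 4.** *Let $\varphi$ be a fairness formula with at most $k$ occurrences of $\mathbf F$ and $\mathbf G$ and with $\mathbf X$-depth $d$. For every integer $2\le\lambda\le k$, it has a generalised Rabin automaton with at most $2^{d|Ap|}\lambda^{55k}$ states and acceptance size at most $2^{16}k^3\,2^{6k/\lambda}$.*

*Proof.* By Lemma 2, consider a limit tree with at most $k$ nodes.

**Cutting the tree.** Going bottom-up, mark a node if its subtree has at least $\lambda$ nodes after the subtrees of previously marked nodes have been deleted. At most $k/\lambda$ nodes are marked. Close the marked set under lowest common ancestors, which at most doubles it, and add the root. Call the result $Z$. It has at most $2k/\lambda$ nodes besides the root.

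A *piece* is a connected component of the tree without $Z$. Every piece has fewer than $\lambda$ nodes, since its top node is unmarked. At most one node of $Z$ has its parent in a given piece, since the lowest common ancestor of two such nodes would lie in the piece. For a piece $J$ and $z\in\{0,1\}$, let $J^z$ be the limit tree on $J$ in which this node, if it exists, is replaced by the constant $z$.

**States.** Run the automata of Theorem 3 for all $J^z$. Their product has at most $\lambda^{36k}$ states. Emit the colour $(J,z,j)$ when the automaton for $J^z$ outputs a priority $j\ge1$. There are at most $4k$ colours, and their limit set determines the values of all $J^z$.

Feed them to the record of Theorem 1 for $4k$ colours with $m=\lceil k/\lambda\rceil$. It has at most $(12\lambda)^{4k}\le\lambda^{19k}$ states and at most $2^{13}k^22^{4k/\lambda}$ names.

**Acceptance.** Take a name $c$ and a map $\eta\colon Z\to\{0,1\}$ that gives the root the value $1$. In a record state $r$, these propose a value for every child of a node of $Z$:

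- A child in $Z$ gets its value under $\eta$.
- The top node of a piece $J$ gets the value of $J^z$ indicated by $\mathrm{val}(r,c)$. Here $z$ is the value under $\eta$ of the node of $Z$ directly below $J$, or $0$ if there is none.

For $u\in Z$, let $P_u$ contain the transitions whose letter passes $\beta_u$ under the proposed values. Let $\chi_u$ be $\mathit{Inf}(P_u)$ for an $\mathbf F$-node and $\mathit{Fin}(\overline{P_u})$ for a $\mathbf G$-node. The pair for $(c,\eta)$ is the conjunction of $\rho_c$, the atoms $\chi_u$ with $\eta(u)=1$, and the duals of the atoms $\chi_u$ with $\eta(u)=0$.

If the tree accepts, a correct name and the true node values satisfy their pair. Conversely, if the pair for $(c,\eta)$ holds, then $c$ is correct. A bottom-up induction over $Z$ then shows that $\eta$ gives the true node values, so the root is true.

There are at most $2^{13}k^22^{6k/\lambda}$ pairs, each with at most $5k+1\le8k$ atoms. ∎

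## 4 Succinctness

We now show that these constructions are optimal up to constants in the exponent, and in the case of Theorem 2 up to constants in the base. In each proof, every maximal chain of subsets of $[k]$ is assigned to a state, and the acceptance condition limits how many subsets one state can serve.

### 4.1 Chains and Recurrent States

A *maximal chain* is a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_k=[k]$. The next estimate is a consequence of the argument in [1, Lemma 3.1]. We include a proof of the form we need.

**Lemma 8.** *Suppose that every maximal chain is contained in one of $s$ families, each consisting of at most $M$ subsets of $[k]$. Then $s\ge\bigl(k/(2\log M)\bigr)^k$.*

*Proof.* Let one family contain a fraction $\varepsilon>0$ of all maximal chains. It suffices to show $\varepsilon\le(2\log M/k)^k$.

Sorting the coordinates of a point of $[0,1]^k$ almost surely determines a maximal chain. Let $U$ be uniform on the region of volume $\varepsilon$ where this chain lies in the family. Let $f_i$ and $F_i$ be the conditional density and distribution function of $U_i$ given $U_1,\dots,U_{i-1}$. Then $\prod_i f_i(U_i)=1/\varepsilon$ almost surely, and each $F_i(U_i)$ is uniform on $[0,1]$.

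For each $t$, the random set $\{i\mid U_i\le t\}$ belongs to the family, so its entropy is at most $\log M$. Binary entropy is at least $g(x)=4x(1-x)$. The chain rule, together with the fact that conditioning cannot increase entropy, gives
$$\log M\ \ge\ \sum_i H\bigl(\mathbf 1_{U_i\le t}\mid U_1,\dots,U_{i-1}\bigr)\ \ge\ \sum_i\mathbb E\,g(F_i(t)).$$
Put $Y_i=g(F_i(U_i))/f_i(U_i)$. Then $\mathbb EY_i\le\mathbb E\int_0^1g(F_i(t))\,dt$, and hence $\sum_i\mathbb EY_i\le\log M$. Since $\int_0^1\ln g(x)\,dx=\ln4-2$, Jensen's inequality yields
$$\ln4-2+\frac{\ln\varepsilon}{k}=\mathbb E\Bigl[\frac1k\sum_i\ln Y_i\Bigr]\le\ln\frac{\log M}{k}.$$
The claim follows from $e^2/4<2$. ∎

Let $\Gamma$ be a nonempty set of letters. A state $q$ is *$\Gamma$-recurrent* if every path from $q$ over $\Gamma$ can be continued over $\Gamma$ back to $q$. In that case the transitions on such paths form a cycle $C(q,\Gamma)$ whose set of letters is exactly $\Gamma$. Descending through nested cycles is a standard device in lower bounds for deterministic automata; compare [19, 5].

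**Lemma 9.** *For nonempty alphabets $\Gamma_1\supseteq\dots\supseteq\Gamma_t$, some state is $\Gamma_i$-recurrent for all $i$.*

*Proof.* From any state, a word over $\Gamma_i$ leads into a bottom strongly connected component of the graph of $\Gamma_i$-transitions. Its states are $\Gamma_i$-recurrent, and letters of $\Gamma_i$ never leave it. Read such words for $i=1,\dots,t$ in turn. ∎

### 4.2 Arbitrary Acceptance Conditions

**Theorem 5.** *Let $k\ge2$. If a TELA with $s$ states and at most $p$ acceptance sets recognises $\theta_k$, then*
$$s\ge\Bigl(\frac{k}{2\log(kp+k^3)}\Bigr)^{k}\qquad\text{and}\qquad s\,(p+\log s)\ge\binom{k}{\lfloor k/2\rfloor}.$$

*Proof.* We use two kinds of letters. In $\flat_i$, all $b_j$ except $b_i$ hold and no $a_j$ holds. In $\sharp_T$, where $T\subseteq[k]$, all $b_j$ hold, and $a_j$ holds exactly for $j\in T$. For $\emptyset\ne S\subseteq[k]$, let
$$\Sigma_S=\{\flat_i\mid i\in S\}\cup\{\sharp_T\mid T\not\supseteq S\}.$$
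A cycle with letter set $\Sigma_S$ is rejecting, and a cycle with letter set $\Sigma_S\cup\{\sharp_S\}$ is accepting.

Let $\mathcal F_q$ be the family of nonempty sets $S$ for which $q$ is $\Sigma_S$-recurrent. Since $\Sigma_S$ grows with $S$, Lemma 9 shows that every maximal chain lies in $\mathcal F_q\cup\{\emptyset\}$ for some $q$.

We claim that every antichain $\mathcal G\subseteq\mathcal F_q$ has at most $p+\log s$ members. For $Y\subseteq\mathcal G$, let $u_Y$ be a word listing the letters $\sharp_T$ with $T\in Y$. Read $u_Y$ from $q$, and note the final state and the acceptance sets visited. There are at most $s2^p$ possible outcomes.

Suppose that $Y\ne Y'$ have the same outcome, and let $S\in Y\setminus Y'$, exchanging the two if necessary. Since $\mathcal G$ is an antichain, $u_{Y'}$ is a word over $\Sigma_S$, and its path lies in $C=C(q,\Sigma_S)$. Therefore the path of $u_Y$ starts and ends in states of $C$ and visits only acceptance sets that $C$ visits. Adding this path to $C$ gives a cycle that visits exactly the same acceptance sets as $C$. But $C$ is rejecting, whereas the new cycle has letter set $\Sigma_S\cup\{\sharp_S\}$ and is accepting. This contradiction shows $2^{|\mathcal G|}\le s2^p$, which is the claim.

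Every set of size $\lfloor k/2\rfloor$ belongs to some $\mathcal F_q$, so the claim gives the second inequality. For the first we may assume $s\le k^k$. Applying the claim to each cardinality gives
$$|\mathcal F_q\cup\{\emptyset\}|\le k(p+\log s)+1\le kp+k^3,$$
and Lemma 8 applies. ∎

The proof places no restriction on the length of the acceptance condition. The case $s=1$ also shows that flattening must be exponential. Any Boolean combination of formulas $\mathbf{GF}\psi$ and $\mathbf{FG}\psi$ with propositional $\psi$ that is equivalent to $\theta_k$ uses at least $\binom{k}{\lfloor k/2\rfloor}$ of them.

### 4.3 Generalised Rabin Conditions

When the target is a generalised Rabin automaton, nesting is not needed for the lower bound. Let $\mathit{Even}_k\subseteq[k]^\omega$ contain the words in which an even number of letters occur infinitely often. It has a TELA with one state and $k$ acceptance sets.

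**Theorem 6.** *Consider a generalised Rabin automaton with $s$ states and at most $p$ pairs, where the pairs may have any size.*

1. *If it recognises $\sigma_k$, or $\varphi_{\mathrm S,n}$ with $k=\lfloor n/2\rfloor+1$, then $s\ge\bigl(k/(2\log(p+1))\bigr)^k$.*
2. *If it recognises $\mathit{Even}_k$, then $s\ge\bigl(k/(2\log((k+1)(p+1)))\bigr)^k$.*

*Proof.* Both parts use the following observation.

$(*)$ If cycles $C$ and $C'$ satisfy the same pair, and a cycle $C''\subseteq C'$ shares a state with $C$, then $C\cup C''$ satisfies that pair.

**Case $\sigma_k$.** In the letter $r_i$, let all $a_j$ except $a_i$ hold, and no $b_j$. In the letter $g_i$, let all $a_j$ hold, and among the $b_j$ only $b_i$. A cycle over these letters is accepting exactly when it contains $g_i$ whenever it contains $r_i$. Put $\Gamma_S=\{r_i,g_i\mid i\in S\}$.

To a maximal chain with $S_t\setminus S_{t-1}=\{x_t\}$, assign a state that is recurrent for all the alphabets
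$$\Gamma_{S_k}\supset\Gamma_{S_k}\setminus\{g_{x_k}\}\supset\Gamma_{S_{k-1}}\supset\dots\supset\Gamma_{S_1}\setminus\{g_{x_1}\}.$$
Let $\mathcal F_q$ consist of the sets on the chains assigned to $q$. For each nonempty $S\in\mathcal F_q$, the cycle $C(q,\Gamma_S)$ satisfies some pair.

Suppose that the cycles for $S$ and $S'$ satisfy the same pair, and let $i\in S'$. A chain through $S'$ provides an alphabet $\Gamma\subseteq\Gamma_{S'}$ that contains $r_i$ but not $g_i$, and for which $q$ is recurrent. By $(*)$, the cycle $C(q,\Gamma_S)\cup C(q,\Gamma)$ is accepting, so $i\in S$. By symmetry $S=S'$. Hence $|\mathcal F_q|\le p+1$, and Lemma 8 applies.

**Case $\varphi_{\mathrm S,n}$.** Fix $b_j$ to false for every Rabin index $j\ge1$. If $n$ is odd, also fix $a_0$ and $b_0$ to true. On the remaining letters the formula is $\sigma_k$, up to renaming.

**Case $\mathit{Even}_k$.** Assign to each maximal chain a state that is recurrent for $S_k,\dots,S_1$, and define $\mathcal F_q$ as before. Suppose that $S,S'\in\mathcal F_q$ are nonempty and of even size, and that $C(q,S)$ and $C(q,S')$ satisfy the same pair.

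Let $\emptyset=S'_0\subset\dots\subset S'_t=S'$ be the beginning of a chain assigned to $q$. By $(*)$, all the numbers $|S\cup S'_i|$ are even. Consecutive ones differ by at most one, so they are all equal and $S'\subseteq S$. By symmetry $S=S'$.

Thus $\mathcal F_q$ has at most $p+1$ sets of even size. Each of its other sets arises from one of these by adding an element. So $|\mathcal F_q|\le(k+1)(p+1)$, and Lemma 8 applies. ∎

### 4.4 Matching Bounds

**Corollary 1.** *Let $k\ge2$ and $k^4\le p\le2^k$. Each of the following numbers lies between $\bigl(k/(3\log p)\bigr)^k$ and $\bigl(384k/\log p\bigr)^k$:*

1. *the least number of states of a TELA for $\theta_k$ with at most $p$ acceptance sets;*
2. *the least number of states of a generalised Rabin automaton with at most $p$ pairs for $\sigma_k$, for $\mathit{Even}_k$, or for $\varphi_{\mathrm S,n}$ with $k=\lfloor n/2\rfloor+1$.*

*Proof.* Combine Theorems 2, 5 and 6. Both $kp+k^3$ and $(k+1)(p+1)$ are at most $k^2p\le p^{3/2}$. ∎

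Let $s(k,p)$ be the least $s$ such that every $\mathbf X$-free fairness formula with at most $k$ occurrences of $\mathbf F$ and $\mathbf G$, over any set of propositions, has a TELA with at most $s$ states and $p$ acceptance sets.

**Theorem 7.** *For all sufficiently large $k$ and all $p$ with $2k+1\le p\le2^{k/2}$,*
$$s(k,p)=\Bigl(\frac{k}{\log p}\Bigr)^{\Theta(k)},$$
*with absolute constants. The same holds when $p$ bounds the acceptance size.*

*Proof.* Put $x=k/\log p\ge2$. We prove the upper bound for acceptance size and the lower bound for acceptance sets.

**Upper bound.** If $p<k^4$, then $x\ge\sqrt k$ for large $k$, and Theorem 3 gives at most $x^{36k}$ states. If $p\ge k^4$, use Theorem 4 with $\lambda=\lceil48x\rceil$. For large $k$ we have $\lambda\le k$ and
$$2^{16}k^3\,2^{6k/\lambda}\le p^{7/8}p^{1/8}=p.$$
Since $\lambda\le49x\le x^7$, there are $x^{O(k)}$ states.

**Lower bound.** Apply Theorem 5 to $\theta_{k-2}$. We have $(k-2)p+(k-2)^3\le p^3$. If $x\ge64$ and $k\ge8$, the first inequality gives
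$$s\ge\Bigl(\frac{k-2}{6\log p}\Bigr)^{k-2}\ge(x/8)^{k-2}\ge x^{(k-2)/2}.$$
If $x<64$, the second inequality and $p\le2^{k/2}$ give $s\ge2^{k/3}\ge x^{k/18}$ for large $k$. ∎

## 5 Conclusion

We determined, up to a constant factor in the exponent, how acceptance sets can be exchanged for states for $\mathbf X$-free fairness formulas, for budgets between $2k+1$ and $2^{k/2}$. With polynomially many acceptance sets, the worst case is $2^{\Theta(k\log k)}$ states, and parity automata already achieve this. Reaching $2^{O(k)}$ states requires $2^{\Omega(k)}$ sets, whatever Boolean condition is placed on them.

Several questions remain. We have not optimised the constants, and the exact base in Corollary 1 is open. For formulas with $\mathbf X$ we only prove an upper bound, which multiplies the state space by a full history buffer. Finally, the vectors in Lemma 5 come from a probabilistic argument, and we have not implemented the constructions. An explicit naming scheme would make it possible to test the coarse record on practical specifications.
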